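# Sharp maximum norm error estimates for a nonmonotone semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the finite-element approximation, with piecewise constant controls on quasi-uniform meshes, of a box-constrained control problem for the equation $Ay+f(y)=u$ in a convex $C^{1,1}$ domain of dimension $n=2$ or $3$. The nonlinearity need not be monotone, the linearized equation may be singular, and the adjoint state need not be unique. For local solutions that have an adjoint state and satisfy a second-order sufficient condition, we determine the worst-case order of the control error in the maximum norm. The order is $1$ unless the linearization is singular and the control is identically equal to one of the bounds. In that situation the order is $4/(n+4)$ if zero is not the principal eigenvalue of the linearization. If zero is the principal eigenvalue, the standard scheme can fail to converge, whereas a penalized scheme converges with order $4/(n+3)$. None of the three exponents can be increased.

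**Keywords:** Distributed control, nonmonotone semilinear equation, singular linearization, finite element method, maximum norm estimates.

**AMS Subject Classification.** 49K20, 49M25, 65N15, 65N30.

## 1 Introduction

The subject of this paper is the numerical approximation of the problem

$$(P)\qquad \min\ J(y,u)=\frac12\int_\Omega\{(y-y_d)^2+\nu u^2\}\,dx$$

over all pairs $(y,u)$ with

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.1}$$

$$u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\ \text{a.e. in }\Omega\}.$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$, and $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$ is elliptic with Lipschitz coefficients. The data satisfy $y_d\in L^\infty(\Omega)$, $\nu>0$ and $-\infty<\alpha<\beta<\infty$.

We impose no monotonicity or growth condition on $f$, so a control may have several states or none. Given a local solution $(\bar y,\bar u)$, we ask whether the discrete problems have local solutions $(\bar y_h,\bar u_h)$ near it, and how large $\|\bar u-\bar u_h\|_\infty$ is.

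For $f'\ge0$, this question was treated by Casas and Tröltzsch (2002), following Arada, Casas and Tröltzsch (2002). Under a second-order condition they proved $\|\bar u-\bar u_h\|_\infty\le Ch^\lambda$, with $\lambda=1$ for $n=2$ or meshes of nonnegative type, and $\lambda=1/2$ otherwise. Later work weakened the second-order condition, see Casas and Tröltzsch (2012). Higher orders were obtained by post-processing or variational discretization, see Meyer and Rösch (2004), Hinze (2005), and Krumbiegel and Pfefferer (2015). Casas, Mateos and Rösch (2021) treated operators that are nonmonotone because of a convection term. In all these papers there is a control-to-state map and the linearized equation is uniquely solvable. Gunzburger and Hou (1996) allow nonunique states, but their estimates concern nonsingular solutions of a smooth optimality system and do not cover box constraints.

Optimality conditions without a control-to-state map go back to Lions (1985) and Bonnans and Casas (1989). The closest recent work is Vexler (2026), where $A=-\Delta$, $f'$ is bounded below, and the linearization $L=A+f'(\bar y)$ may be singular. Vexler proves existence and uniqueness of the adjoint state and no-gap second-order conditions when the inactive set has positive measure. Those results concern the continuous problem. We know of no discretization error estimate for $(P)$ with singular $L$.

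We assume that $(\bar y,\bar u)$ has at least one adjoint state and satisfies a second-order sufficient condition on the critical cone. No constraint qualification is assumed. Besides the standard discretization $(P_h)$, we consider a variant $(Q_h)$ in which the residual of the discrete state equation is penalized with weight $h^{-2}$. Theorem 5.1 gives discrete local solutions with

$$\|\bar y-\bar y_h\|_\infty+\|\bar u-\bar u_h\|_2\le Ch,\qquad \|\bar u-\bar u_h\|_\infty\le Ch^\lambda$$

in the following three cases, which exhaust all possibilities.

| Case | Reference solution | $\lambda$ | Schemes |
|---|---|---|---|
| I | $L$ is invertible, or $\bar u$ is neither $\equiv\alpha$ nor $\equiv\beta$ | $1$ | $(P_h)$, $(Q_h)$ |
| II | $\bar u\equiv\alpha$ or $\bar u\equiv\beta$, and $0$ is a non-principal eigenvalue of $L^*$ | $4/(n+4)$ | $(P_h)$, $(Q_h)$ |
| III | $\bar u\equiv\alpha$ or $\bar u\equiv\beta$, and $0$ is the principal eigenvalue of $L^*$ | $4/(n+3)$ | $(Q_h)$ |

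Section 6 shows that each exponent is best possible and that $(P_h)$ can fail to converge in case III, even for a strictly convex problem. In cases I and II, the second-order condition may be replaced by quadratic growth, and then $f\in C^{1,1}_{\rm loc}$ suffices.

The theorem of Casas and Tröltzsch (2002) is contained in case I. For monotone $f\in C^2$, the order one in three dimensions also follows from their argument and known pointwise estimates for equations, and we do not claim it as new. Local solutions with no adjoint state, which can occur by Vexler (2026, Remark 5.5), are not treated here.

## 2 Assumptions and notation

The coefficients $a_{ij}\in C^{0,1}(\overline\Omega)$ satisfy $\sum a_{ij}(x)\zeta_i\zeta_j\ge m_0|\zeta|^2$ with $m_0>0$. Our standing hypothesis on the nonlinearity is

**(A1)** *$f\in C^1(\mathbb R)$, and $f'$ is locally Lipschitz.*

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The letters $c,C$ denote positive constants independent of $h$. We put

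$$a(y,\eta)=\int_\Omega\sum_{i,j}a_{ij}D_iy\,D_j\eta\,dx,\qquad Y=H^2(\Omega)\cap H^1_0(\Omega).$$

The space $Y$ is compactly embedded in $C(\overline\Omega)$. Let $G,G^*:L^2(\Omega)\to Y$ be the inverses of $A$ and of its formal adjoint $A^*$. Both are bounded from $L^p(\Omega)$ to $W^{2,p}(\Omega)$ for $2\le p<\infty$, see Gilbarg and Trudinger (2001, Theorem 9.15 and Lemma 9.17). We shall use the following known facts.

**Theorem 2.1** *Let $b\in L^\infty(\Omega)$, and let $N$ be the kernel of $A^*+b$ in $Y$.*

*(i) The operators $A+b,\ A^*+b:Y\to L^2(\Omega)$ are Fredholm of index zero, and the range of $A+b$ is $N^\perp$.*

*(ii) An element of $N$ that vanishes on a ball vanishes identically.*

*(iii) If $\psi\in N\setminus\{0\}$ and $\psi\ge0$, then $\psi(x)\ge c\operatorname{dist}(x,\Gamma)$.*

*(iv) Let $q\in W^{2,n}(\Omega)$ satisfy $A^*q\le M$ in $\Omega$, with $M\ge0$, and $q\le0$ on $\Gamma$. Then, for $x_0\in\Omega$ and $0<R\le1$,*

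$$q(x_0)\le C\big(R^{-n/2}\|q^+\|_{L^2(\Omega\cap B_R(x_0))}+MR^2\big),$$

*where $C$ depends only on $n$ and the coefficients.*

Part (i) is the Fredholm alternative, and (ii) is unique continuation, see Hörmander (1985, Theorem 17.2.6). Part (iii) follows from the strong maximum principle and Hopf's lemma applied to $A^*\psi+b^+\psi\ge0$. Part (iv) is Theorem 9.26 of Gilbarg and Trudinger (2001).

## 3 Optimality conditions for the reference solution

A pair $(y,u)\in Y\times U^{ad}$ satisfying (1.1) is *admissible*. It is a *local solution* if it minimizes $J$ among the admissible pairs in some $L^\infty\times L^2$ neighborhood. We fix an admissible pair $(\bar y,\bar u)$ and set

$$L=A+f'(\bar y),\qquad L^*=A^*+f'(\bar y),\qquad N=\ker L^*\subset Y.$$

An *adjoint state* is a function $\varphi\in Y$ with

$$L^*\varphi=\bar y-y_d,\qquad (\varphi+\nu\bar u,u-\bar u)\ge0\quad\forall u\in U^{ad}. \tag{3.1}$$

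We assume throughout that the set $\Lambda$ of adjoint states is not empty, and fix $\bar\varphi\in\Lambda$. Then

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/\nu). \tag{3.2}$$

The functions $\bar y$, $\bar\varphi$ and the elements of $N$ belong to $W^{2,p}(\Omega)$ for all $p<\infty$. In particular, they and $\bar u$ are Lipschitz. The three cases are defined as follows.

- **Case I:** $N=\{0\}$, or $\bar u$ is neither $\equiv\alpha$ nor $\equiv\beta$.
- **Case II:** $\bar u\equiv\alpha$ or $\bar u\equiv\beta$; $N\ne\{0\}$, and every nonzero element of $N$ changes sign.
- **Case III:** $\bar u\equiv\alpha$ or $\bar u\equiv\beta$; $N$ contains a nonzero function $\psi\ge0$.

If $\bar u$ is neither $\equiv\alpha$ nor $\equiv\beta$, then the open set $\{\alpha<\bar u<\beta\}$ is not empty, because $\bar u$ is continuous and $\Omega$ is connected.

The first lemma is a constraint qualification. The use of unique continuation for this purpose is taken from Bonnans and Casas (1989) and Vexler (2026).

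**Lemma 3.1** *In cases I and II there is $\delta>0$ such that*

$$\max_{u\in U^{ad}}(\psi,u-\bar u)\ge2\delta\|\psi\|_2\qquad\forall\psi\in N. \tag{3.3}$$

*Proof.* The maximum equals $\int_\Omega\{\psi^+(\beta-\bar u)+\psi^-(\bar u-\alpha)\}dx$. For $\psi\ne0$ it is positive, by Theorem 2.1(ii) in case I and by the change of sign in case II. It is continuous and positively homogeneous in $\psi$, and $N$ is finite-dimensional. ∎

It is convenient to use $w=Ay$ as a variable. For $\xi=(w,u)\in L^2(\Omega)^2$, with $\|\xi\|^2=\|w\|_2^2+\|u\|_2^2$, put

$$j(\xi)=J(Gw,u),\qquad F(\xi)=w+f(Gw)-u.$$

Admissible pairs correspond to the zeros of $F$ with $u\in U^{ad}$. The reference point is $\bar\xi=(\bar w,\bar u)$, where $\bar w=\bar u-f(\bar y)\in L^\infty(\Omega)$. The error analysis rests on the following growth condition.

**(GC)** *There are $\kappa,\rho,K>0$ such that*

$$j(\xi)+K\|F(\xi)\|_2\ge j(\bar\xi)+\kappa\|\xi-\bar\xi\|^2$$

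*for all $\xi\in L^2(\Omega)\times U^{ad}$ with $\|\xi-\bar\xi\|\le\rho$.*

It implies that $(\bar y,\bar u)$ is a strict local solution. We now show that it follows from the usual second-order condition. The *critical cone* $\mathcal C$ consists of all $(z,v)\in Y\times L^2(\Omega)$ with

$$Lz=v,\quad v\ge0\text{ where }\bar u=\alpha,\quad v\le0\text{ where }\bar u=\beta,\quad (\bar y-y_d,z)+\nu(\bar u,v)=0.$$

For every $\varphi\in\Lambda$, the last expression equals $(\varphi+\nu\bar u,v)$.

**(SSC)** *$f\in C^2(\mathbb R)$, and for each $(z,v)\in\mathcal C\setminus\{0\}$ there is $\varphi\in\Lambda$ with*

$$B_\varphi(z,v):=\int_\Omega\{(1-f''(\bar y)\varphi)z^2+\nu v^2\}\,dx>0.$$

If $f'\ge0$, the condition of Casas and Tröltzsch (2002) implies (SSC), because the bounded truncations of a critical $v$ belong to their $\tau$-critical cone. The next proof is a standard contradiction argument; compare Bonnans and Shapiro (2000).

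**Theorem 3.1** *In all three cases, (SSC) implies (GC).*

*Proof.* Otherwise there are $\xi_k=(w_k,u_k)$ with $u_k\in U^{ad}$, $0<t_k=\|\xi_k-\bar\xi\|\le1/k$, and

$$j(\xi_k)+k\|F(\xi_k)\|_2<j(\bar\xi)+t_k^2/k.$$

Put $z_k=G(w_k-\bar w)/t_k$ and $v_k=(u_k-\bar u)/t_k$, so that $\|Az_k\|_2^2+\|v_k\|_2^2=1$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(\Omega)$, and $z_k\to z$ weakly in $Y$ and uniformly. For any fixed $\varphi\in\Lambda$, Taylor's formula and (3.1) give

$$j(\xi_k)-j(\bar\xi)-(\varphi,F(\xi_k))=t_k(\varphi+\nu\bar u,v_k)+\tfrac12t_k^2B_\varphi(z_k,v_k)+o(t_k^2).$$

Hence

$$(k-\|\varphi\|_2)\frac{\|F(\xi_k)\|_2}{t_k^2}+\frac{(\varphi+\nu\bar u,v_k)}{t_k}+\frac12B_\varphi(z_k,v_k)\le o(1).$$

For large $k$ the first two terms are nonnegative, and the third is bounded. It follows that $(\varphi+\nu\bar u,v)=0$, that $\limsup B_\varphi(z_k,v_k)\le0$, and that

$$Lz_k-v_k=F(\xi_k)/t_k+O(t_k)\to0\quad\text{in }L^2(\Omega).$$

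The sign conditions pass to the weak limit. Thus $(z,v)\in\mathcal C$, and $B_\varphi(z,v)\le0$ for every $\varphi\in\Lambda$. By (SSC), $(z,v)=0$. Now $\limsup B_\varphi(z_k,v_k)\le0$ forces $\|v_k\|_2\to0$, and then $Az_k=Lz_k-f'(\bar y)z_k\to0$. This contradicts the normalization. ∎

## 4 Finite-element approximation: basic results

### 4.1 The approximate problems

The meshes are those of Casas and Tröltzsch (2002).

**(A2)** *$(\mathcal T_h)$ is a shape-regular, quasi-uniform family of simplicial triangulations of convex polytopes $\Omega_h\subset\Omega$. The boundary nodes lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ for $x\in\Omega\setminus\Omega_h$.*

The strip $\Omega\setminus\Omega_h$ is distributed among the boundary elements. This gives cells $\hat T\supset T$ of diameter at most $Ch$ that partition $\Omega$. Let $U_h$ be the space of functions that are constant on each $\hat T$, and $U_h^{ad}=U_h\cap U^{ad}$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$, and let $I_h$ denote nodal interpolation.

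Define $\Pi_hv=|T|^{-1}\int_Tv\,dx$ on $\hat T$. Then $\Pi_hU^{ad}=U_h^{ad}$. For Lipschitz $v$ and $u\in U^{ad}$,

$$\|v-\Pi_hv\|_\infty+|(v,u-\Pi_hu)|\le Ch\|v\|_{W^{1,\infty}(\Omega)}. \tag{4.1}$$

The second bound uses that $\Pi_h$ is an orthogonal projection in $L^2(\Omega_h)$ and that $|\Omega\setminus\Omega_h|\le Ch^2$.

Let $J_h$ be defined like $J$, with integration over $\Omega_h$. All integrals are assumed to be evaluated exactly. Both approximate problems have the form

$$\min\ J_h(y_h,u_h)+\frac1{2h^2}\|r_h\|_2^2,\qquad (y_h,u_h,r_h)\in V_h\times U_h^{ad}\times R_h,$$

subject to

$$a(y_h,\eta)+(f(y_h),\eta)=(u_h+r_h,\eta)\qquad\forall\eta\in V_h. \tag{4.2}$$

The choice $R_h=\{0\}$ gives the standard problem $(P_h)$. The choice $R_h=V_h$ gives $(Q_h)$, a discrete version of the penalization used by Lions (1985). Neither problem depends on the reference solution.

### 4.2 Error estimates for the linear equations

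Define $G_hg,\,G_h^*g\in V_h$ by $a(G_hg,\eta)=(g,\eta)=a(\eta,G_h^*g)$ for all $\eta\in V_h$. The following estimates are of classical type. We include a proof, by weighted norms in the spirit of Natterer (1975), to cover Lipschitz coefficients and $C^{1,1}$ boundaries.

**Lemma 4.1** *The estimates*

$$\|(G-G_h)g\|_2\le Ch^2\|g\|_2,\qquad \|(G-G_h)g\|_\infty\le Ch^{2-n/2}\|g\|_2, \tag{4.3}$$

$$\|(G-G_h)g\|_\infty\le Ch\|g\|_\infty \tag{4.4}$$

*hold, and likewise for $G^*-G_h^*$. In particular, $G_h,G_h^*:L^2(\Omega)\to L^\infty(\Omega)$ are uniformly bounded.*

*Proof.* Let $z=Gg$. The strip $\Omega\setminus\Omega_h$ has width $O(h^2)$, so both $\|\nabla z\|_{L^2(\Omega\setminus\Omega_h)}$ and $\|z\|_{L^\infty(\Omega\setminus\Omega_h)}$ are at most $Ch\|z\|_{H^2(\Omega)}$. Hence (4.3) follows from Céa's lemma, duality and an inverse inequality. For $n=2$ it contains (4.4).

Let $n=3$. Fix a node $x_0$, put $\sigma(x)=|x-x_0|$, and define $\gamma\in V_h$ by $a(\eta,\gamma)=\eta(x_0)$ for all $\eta\in V_h$. Since $(g,\gamma)=(G_hg)(x_0)$ for every $g$, (4.3) gives $\|\gamma\|_2\le C$. By the inverse inequality, $h\|\nabla\gamma\|_2\le C$.

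The function $I_h(\sigma^2\gamma)$ vanishes at $x_0$, and $|D^2(\sigma^2\gamma)|\le C(|\gamma|+\sigma|\nabla\gamma|)$ on each element. Therefore

$$\begin{aligned}
m_0\|\sigma\nabla\gamma\|_2^2&\le a\big(\sigma^2\gamma-I_h(\sigma^2\gamma),\gamma\big)+C\|\gamma\|_2\|\sigma\nabla\gamma\|_2\\
&\le Ch\big(\|\gamma\|_2+\|\sigma\nabla\gamma\|_2\big)\|\nabla\gamma\|_2+C\|\sigma\nabla\gamma\|_2\le C(1+\|\sigma\nabla\gamma\|_2).
\end{aligned}$$

Thus $\|\sigma\nabla\gamma\|_2\le C$. By Galerkin orthogonality and Hölder's inequality,

$$|(G_hg-I_hz)(x_0)|=|a(z-I_hz,\gamma)|\le C\|\sigma^{-1}\|_{8/3}\|\nabla(z-I_hz)\|_{L^8(\Omega_h)}\le Ch\|z\|_{W^{2,8}(\Omega)}.$$

Together with $\|z-I_hz\|_\infty\le Ch\|\nabla z\|_\infty$, this proves (4.4). ∎

In analogy with Section 3, put

$$j_h(\xi)=J_h(G_hw,u),\qquad F_h(\xi)=w+f(G_hw)-u.$$

On bounded subsets of $L^2(\Omega)\times U^{ad}$ these maps are Lipschitz, uniformly in $h$, and Lemma 4.1 gives

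$$|j_h(\xi)-j(\xi)|+\|F_h(\xi)-F(\xi)\|_2\le Ch^2. \tag{4.5}$$

If $(y_h,u_h,r_h)$ satisfies (4.2), then

$$w_h:=u_h+r_h-f(y_h)\quad\text{satisfies}\quad y_h=G_hw_h,\quad F_h(w_h,u_h)=r_h. \tag{4.6}$$

Conversely, each $\xi=(w,u)\in L^2(\Omega)\times U_h^{ad}$ *generates* a solution $(G_hw,u,r_h)$ of (4.2), where $r_h$ is the $L^2$-projection of $F_h(\xi)$ onto $V_h$.

### 4.3 Restoring the state equation

When $L$ is singular, it is not evident that $(P_h)$ has any admissible point near $(\bar y,\bar u)$. We construct such points by the Lyusternik–Graves iteration, as in Robinson (1976), with constants independent of $h$. The index $h=0$ refers to $G$, $F$ and $U^{ad}$.

**Lemma 4.2** *In cases I and II there are $h_0,\rho_0,K_0>0$ with the following property. If $0\le h\le h_0$ and $\xi\in L^2(\Omega)\times U_h^{ad}$ satisfies $\|\xi-\bar\xi\|\le\rho_0$, then there is $\xi'\in L^2(\Omega)\times U_h^{ad}$ with*

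$$F_h(\xi')=0,\qquad\|\xi'-\xi\|\le K_0\|F_h(\xi)\|_2.$$

*Proof.* Let $P_N$ be the orthogonal projection onto $N$. The operator $D=LG=I+f'(\bar y)G$ on $L^2(\Omega)$ has range $N^\perp$ and a bounded right inverse $D^\dagger$ on this range.

Let $h$ be small and $\|u-\bar u\|_2\le\delta/2$. By (3.3), (4.1) and the equivalence of norms on $N$,

$$\max_{\hat u\in U_h^{ad}}(\psi,\hat u-u)\ge\delta\|\psi\|_2\qquad\forall\psi\in N.$$

By separation, the compact convex set $P_N(U_h^{ad}-u)$ contains the closed ball of radius $\delta$ in $N$.

Now let $\xi=(w,u)$ and $r=F_h(\xi)$, and suppose that $0<\|r\|_2\le\delta$. Put $t=\|r\|_2/\delta$ and choose $\hat u\in U_h^{ad}$ with $P_N(\hat u-u)=P_Nr/t$. Define $\xi_1=(w_1,u_1)$ by

$$u_1=u+t(\hat u-u)\in U_h^{ad},\qquad w_1=w+D^\dagger(u_1-u-r).$$

This is possible since $u_1-u-r\in N^\perp$. We have $\|\xi_1-\xi\|\le K_1\|r\|_2$ with $K_1$ independent of $h$ and $\xi$, and

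$$F_h(\xi_1)=f(G_hw_1)-f(G_hw)-f'(\bar y)G(w_1-w).$$

If $\xi$ and $\xi_1$ are within distance $\rho_1\le\min(1,\delta/2)$ of $\bar\xi$, then (A1) and Lemma 4.1 yield

$$\|F_h(\xi_1)\|_2\le C(\rho_1+h)\|w_1-w\|_2\le\tfrac12\|r\|_2,$$

provided $\rho_1$ and $h_0$ are fixed small enough.

Since $\|F_h(\xi)\|_2\le C(\rho_0+h_0^2)$, we can reduce $\rho_0$ and $h_0$ so that $\|F_h(\xi)\|_2\le\delta$ and $\rho_0+2K_1\|F_h(\xi)\|_2\le\rho_1$. The step can then be repeated as long as the residual is nonzero. The iterates stay within distance $\rho_1$ of $\bar\xi$ and converge to a point $\xi'$ with the required properties, where $K_0=2K_1$. ∎

**Corollary 4.1** *In cases I and II, (GC) follows from the quadratic growth condition*

$$J(y,u)\ge J(\bar y,\bar u)+c\big(\|y-\bar y\|_2^2+\|u-\bar u\|_2^2\big) \tag{4.7}$$

*for the admissible pairs in an $L^\infty\times L^2$ neighborhood of $(\bar y,\bar u)$.*

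*Proof.* For $\xi$ near $\bar\xi$, take $\xi'=(w',u')$ from Lemma 4.2 with $h=0$. Since $w'=u'-f(Gw')$, (4.7) gives $j(\xi')-\kappa\|\xi'-\bar\xi\|^2\ge j(\bar\xi)$ for some $\kappa>0$. The function $j-\kappa\|\cdot-\bar\xi\|^2$ is Lipschitz near $\bar\xi$. Replacing $\xi'$ by $\xi$ therefore changes it by at most $C\|F(\xi)\|_2$. ∎

### 4.4 Existence and convergence of discrete local solutions

In this subsection and in Section 5, "the discrete problem" means $(P_h)$ in case I or II, or $(Q_h)$ in any of the three cases. The next proof compares optimal values, as is usual in perturbation theory, see Bonnans and Shapiro (2000).

**Theorem 4.1** *Assume (GC). For all small $h$, the discrete problem has a local solution $(\bar y_h,\bar u_h,\bar r_h)$ such that*

$$\|\bar\xi_h-\bar\xi\|+\|\bar y_h-\bar y\|_\infty\le Ch,\qquad \|\bar r_h\|_2+\|F(\bar\xi_h)\|_2\le Ch^2, \tag{4.8}$$

*where $\bar\xi_h=(\bar w_h,\bar u_h)$ is given by (4.6).*

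*Proof.* We first construct a comparison point. Let $\tilde u=\Pi_h\bar u$, $\tilde w=\bar w+\tilde u-\bar u$ and $\tilde\xi=(\tilde w,\tilde u)$. Then $\|\tilde\xi-\bar\xi\|\le Ch$. For $\eta\in V_h$,

$$(\tilde u-\bar u,\eta)=\int_{\Omega_h}(\Pi_h\bar u-\bar u)(\eta-\Pi_h\eta)\,dx\le Ch^2\|\nabla\eta\|_2.$$

Hence $\|G_h(\tilde u-\bar u)\|_2\le Ch^2$, and (4.3) gives $\|G_h\tilde w-\bar y\|_2\le Ch^2$. Moreover, $F_h(\tilde\xi)=f(G_h\tilde w)-f(\bar y)$ and $\|\tilde u\|_{L^2(\Omega_h)}\le\|\bar u\|_2$. It follows that

$$\|F_h(\tilde\xi)\|_2\le Ch^2,\qquad j_h(\tilde\xi)\le j(\bar\xi)+Ch^2.$$

For $(P_h)$, we use Lemma 4.2 to move $\tilde\xi$ by $O(h^2)$ to a zero of $F_h$. For either scheme, $\tilde\xi$ then generates an admissible triple with cost at most $j(\bar\xi)+Ch^2$. For any fixed $\varepsilon>0$ and small $h$, this triple satisfies

$$\|y_h-\bar y\|_\infty+\|u_h-\bar u\|_2+\|r_h\|_2\le\varepsilon. \tag{4.9}$$

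Fix $\varepsilon$, independent of $h$, so small that (4.9) and (4.6) imply $\|(w_h,u_h)-\bar\xi\|\le\rho$. Let $(\bar y_h,\bar u_h,\bar r_h)$ minimize the discrete cost over the nonempty compact set of admissible triples satisfying (4.9). By (GC), (4.5), (4.6) and comparison with the triple above,

$$\begin{aligned}
\kappa\|\bar\xi_h-\bar\xi\|^2&\le j_h(\bar\xi_h)-j(\bar\xi)+K\|\bar r_h\|_2+Ch^2\\
&\le Ch^2+K\|\bar r_h\|_2-\frac{\|\bar r_h\|_2^2}{2h^2}\le Ch^2-\frac{\|\bar r_h\|_2^2}{4h^2}.
\end{aligned}$$

This bounds $\bar\xi_h-\bar\xi$ and $\bar r_h$, and (4.5) then bounds $F(\bar\xi_h)$. The state estimate follows from Lemma 4.1 and

$$\bar y_h-\bar y=G_h(\bar w_h-\bar w)+(G_h-G)\bar w.$$

Thus (4.9) is strict for small $h$, and the minimizer is a local solution. ∎

## 5 Error estimates for local solutions in the maximum norm

We assume (GC), take the local solutions from Theorem 4.1, and let $h$ be small.

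**Lemma 5.1** *There is $\bar\varphi_h\in V_h$ with $\|\bar\varphi_h\|_\infty\le C$ and*

$$\bar\varphi_h=G_h^*\big(\bar y_h-y_d-f'(\bar y_h)\bar\varphi_h\big),\qquad \bar u_h=\operatorname{Proj}_{[\alpha,\beta]}(-\Pi_h\bar\varphi_h/\nu). \tag{5.1}$$

*For $(Q_h)$, in addition, $\bar r_h=-h^2\bar\varphi_h$.*

*Proof.* For $(Q_h)$, the derivative of the constraint (4.2) with respect to $r_h$ is surjective. The multiplier rule gives (5.1) and $\bar r_h=-h^2\bar\varphi_h$. Hence $\|\bar\varphi_h\|_2\le C$ by (4.8).

For $(P_h)$, the Fritz John rule gives $\theta_h\ge0$ and $p_h\in V_h$ with $\theta_h+\|p_h\|_2=1$,

$$p_h=G_h^*\big(\theta_h(\bar y_h-y_d)-f'(\bar y_h)p_h\big),$$

$$\int_{\Omega_h}(p_h+\theta_h\nu\bar u_h)(u-\bar u_h)\,dx\ge0\qquad\forall u\in U_h^{ad}.$$

Suppose that $\theta_h\to0$ along a sequence $h\to0$. The $p_h$ are bounded in $H_0^1(\Omega)$, so a subsequence converges in $L^2(\Omega)$ to some $\psi$ with $\|\psi\|_2=1$. By (4.3) and (4.8), $\psi=-G^*(f'(\bar y)\psi)$, that is, $\psi\in N$. Inserting $\Pi_hu$ in the variational inequality and using (4.1), we obtain $(\psi,u-\bar u)\ge0$ for all $u\in U^{ad}$. This contradicts (3.3) for $-\psi$. Thus $\theta_h\ge c$ for small $h$. The function $\bar\varphi_h=p_h/\theta_h$ satisfies (5.1) and is bounded in $L^2(\Omega)$.

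For both schemes, the bound in $L^\infty(\Omega)$ now follows from (5.1) and Lemma 4.1. ∎

The discrete adjoint states need not converge to $\bar\varphi$. They are, however, accurate to first order modulo $N$.

**Lemma 5.2** *There are uniformly bounded $\psi_h\in N$ such that*

$$\|\bar\varphi_h-\bar\varphi-\psi_h\|_\infty+\|\Pi_h\bar\varphi_h-\bar\varphi-\psi_h\|_\infty\le Ch. \tag{5.2}$$

*Consequently, with $C_0$ independent of $h$,*

$$\big\|\bar u_h-\operatorname{Proj}_{[\alpha,\beta]}\big(-(\bar\varphi+\psi_h)/\nu\big)\big\|_\infty\le C_0h. \tag{5.3}$$

*Proof.* Let $p=G^*(\bar y_h-y_d-f'(\bar y_h)\bar\varphi_h)$. By (4.4), $\|p-\bar\varphi_h\|_\infty\le Ch$. The right-hand side of

$$L^*(p-\bar\varphi)=\bar y_h-\bar y+f'(\bar y)(p-\bar\varphi_h)+\big(f'(\bar y)-f'(\bar y_h)\big)\bar\varphi_h$$

is therefore $O(h)$ in $L^2(\Omega)$. Since $L^*$ has closed range, there is $\psi_h\in N$ with $\|p-\bar\varphi-\psi_h\|_{H^2(\Omega)}\le Ch$. This bounds the first term of (5.2) and shows that the $\psi_h$ are bounded. As $N$ is finite-dimensional, the functions $\bar\varphi+\psi_h$ are uniformly Lipschitz, and (4.1) bounds the second term. Finally, (5.3) follows from (5.1). ∎

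We can now state the main result, with all its hypotheses.

**Theorem 5.1** *Assume (A1) and (A2). Let $(\bar y,\bar u)$ be an admissible pair that has an adjoint state $\bar\varphi$ and satisfies (GC). The latter holds under (SSC), and in cases I and II also under (4.7). Consider $(P_h)$ in case I or II, or $(Q_h)$ in any case. For all small $h$, this problem has a local solution with*

$$\|\bar y-\bar y_h\|_\infty+\|\bar u-\bar u_h\|_2\le Ch,\qquad\|\bar u-\bar u_h\|_\infty\le Ch^\lambda,$$

*where*

$$\lambda=1\ \text{ in case I},\qquad\lambda=\frac4{n+4}\ \text{ in case II},\qquad\lambda=\frac4{n+3}\ \text{ in case III}.$$

*In case I, also $\|\bar\varphi-\bar\varphi_h\|_\infty\le Ch$.*

*Proof.* Existence and the first estimate are contained in Theorem 4.1.

*Case I.* By (3.2), (5.2) and (5.3), it suffices to prove $\|\psi_h\|_\infty\le Ch$. This is trivial if $N=\{0\}$. Otherwise there are a ball $B\subset\Omega$ and $d>0$ such that

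$$\alpha+d\le\bar u=-\bar\varphi/\nu\le\beta-d\quad\text{on }B.$$

Since the $\psi_h$ are uniformly bounded,

$$\big|\operatorname{Proj}_{[\alpha,\beta]}(-(\bar\varphi+\psi_h)/\nu)-\bar u\big|\ge\min(d,|\psi_h|/\nu)\ge c|\psi_h|\quad\text{on }B.$$

Thus (4.8) and (5.3) give $\|\psi_h\|_{L^2(B)}\le Ch$. By Theorem 2.1(ii), $\|\cdot\|_{L^2(B)}$ is a norm on the finite-dimensional space $N$, and the claim follows.

*Preparation for cases II and III.* We may assume $\bar u\equiv\alpha$. The other bound reduces to this one by changing the signs of $y,u,y_d$, replacing $f(y)$ by $-f(-y)$, and replacing $[\alpha,\beta]$ by $[-\beta,-\alpha]$. By (3.1), $\bar\varphi+\nu\alpha\ge0$ in $\overline\Omega$. Evaluating on $\Gamma$ shows that $\alpha\ge0$. Put

$$q=-(\bar\varphi+\psi_h)/\nu-\alpha,\qquad t=\max_{\overline\Omega}q=q(x_0).$$

Then $q\le0$ on $\Gamma$, $t\le C$, and

$$A^*q=-\big(\bar y-y_d-f'(\bar y)(\bar\varphi+\psi_h)\big)/\nu\le M$$

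with $M$ independent of $h$. Estimate (5.3) reads

$$\|\bar u_h-\alpha-\min(q^+,\beta-\alpha)\|_\infty\le C_0h,$$

so it suffices to prove $t\le Ch^\lambda$.

Because $t$ is bounded above, there is $c_0>0$ with $\min(t/2,\beta-\alpha)\ge2c_0t$ whenever $t>0$. If $c_0t\le C_0h$, we are done. Otherwise $x_0\in\Omega$, and $\bar u_h-\alpha\ge c_0t$ wherever $q>t/2$.

Apply Theorem 2.1(iv) to $q-t/2$ with $R=\epsilon\sqrt t$. Here $\epsilon>0$ is fixed so small that $R\le1$ and $CM\epsilon^2\le1/4$. With $E=\{x\in\Omega\cap B_R(x_0)\mid q(x)>t/2\}$, we get $t/4\le CR^{-n/2}\,t\,|E|^{1/2}$. Hence

$$|E|\ge cR^n,\qquad\bar u_h-\alpha\ge c_0t\ \text{ on }E. \tag{5.4}$$

*Case II.* By (5.4) and (4.8),

$$c\,t^{2+n/2}\le\|\bar u_h-\alpha\|_2^2\le Ch^2,$$

so $t\le Ch^{4/(n+4)}$.

*Case III.* Let $0\le\psi\in N$, $\psi\ne0$, and put $z=G(\bar w_h-\bar w)$. By (4.8), $\|z\|_\infty\le Ch$. Hence (A1) gives

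$$\|F(\bar\xi_h)-Lz+(\bar u_h-\alpha)\|_\infty\le Ch^2.$$

Since $(\psi,Lz)=0$ and $\|F(\bar\xi_h)\|_2\le Ch^2$, we obtain

$$(\psi,\bar u_h-\alpha)\le Ch^2.$$

For $0<s\le1$, the points of $\Omega\cap B_R(x_0)$ within distance $sR$ of $\Gamma$ form a set of measure at most $CsR^n$. By (5.4) and Theorem 2.1(iii), $\psi\ge cR$ on a subset of $E$ of measure at least $|E|/2$. As $\psi(\bar u_h-\alpha)\ge0$ everywhere, it follows that $c\,tR^{n+1}\le Ch^2$. Thus $t^{(n+3)/2}\le Ch^2$, which is the assertion. ∎

## 6 Sharpness of the estimates

The exponent $1$ is optimal whenever $\bar u$ is not constant. Indeed, there is then a ball in the inactive set on which $\bar u$ is $C^1$ and $|\nabla\bar u|\ge c$. Every element of $U_h$ has distance at least $ch$ from $\bar u$ on this ball.

For the other statements we use linear equations at resonance. Let $\Omega$ be the unit ball, and let

$$A=-\Delta,\qquad f(y)=-\mu y,\qquad\alpha=0,\qquad\beta=\nu=1, \tag{6.1}$$

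where $\mu$ is a Dirichlet eigenvalue of $-\Delta$. Then $N$ is the corresponding eigenspace, and (SSC) holds at every pair that has an adjoint state. The problems $(P)$, $(P_h)$ and $(Q_h)$ are strictly convex, and each has exactly one local solution. The results below hold for every family of meshes satisfying (A2).

**Lemma 6.1** *Let $\phi\in N\setminus\{0\}$ and $e_h=\phi-\mu G_h\phi$. Then, for small $h$,*

$$\|e_h\|_2\le Ch^2,\qquad\mu(\phi,e_h)\ge ch^2.$$

*Every solution of (4.2) satisfies*

$$(u_h+r_h,\phi)=(w_h,e_h),\qquad w_h=u_h+r_h+\mu y_h. \tag{6.2}$$

*Proof.* The first bound follows from (4.3), since $\phi=\mu G\phi$. Galerkin orthogonality gives $\mu(\phi,e_h)=a(\phi,e_h)=\|\nabla e_h\|_2^2$.

Choose a ball on which $|\Delta\phi|\ge c$. It contains at least $ch^{-n}$ elements, and each of them contains a ball of radius $ch$. On such an element, $\nabla G_h\phi$ is constant, whereas $\nabla\phi$ differs by $O(h^2)$ from an affine map whose derivative has norm at least $c$. Each of these elements thus contributes at least $ch^{n+2}$ to $\|\nabla e_h\|_2^2$.

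Finally, $G_h$ is self-adjoint, so $(w_h,\mu G_h\phi)=\mu(y_h,\phi)$. This is (6.2). ∎

**Theorem 6.1** *In (6.1), let $\mu$ be the first eigenvalue, let $\phi>0$ be its eigenfunction with $\|\phi\|_2=1$, and let $y_d=-\phi$. The solution $(\bar y,\bar u)=(-\phi,0)$ has the adjoint state $0$, satisfies (SSC), and belongs to case III. Every family $(y_h,u_h)$ of admissible pairs of $(P_h)$ satisfies*

$$\liminf_{h\to0}\|y_h-\bar y\|_2\ge1.$$

*Proof.* Only the last statement needs proof. Suppose that $\|y_h+\phi\|_2\le\theta<1$ along a sequence $h\to0$. Then $w_h$ is bounded in $L^2(\Omega)$, and (6.2) gives $(u_h,\phi)\le Ch^2$. Since $0\le u_h\le1$ and $\phi>0$, it follows that $u_h\to0$ in $L^2(\Omega)$.

A subsequence of $y_h=G_hw_h$ converges in $L^2(\Omega)$, and its limit satisfies $y=\mu Gy$. Thus $y=\tau\phi$ with $|\tau+1|\le\theta$, so $\tau<0$. Lemma 6.1 now yields

$$0\le(u_h,\phi)=\tau\mu(\phi,e_h)+o(h^2)<0$$

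for small $h$, a contradiction. ∎

To treat the exponents in cases II and III, we use two configurations. They are indexed by the order $k$ to which the eigenfunctions vanish at a point $x_0$.

- **$k=1$ (case III).** Let $\mu$ be the first eigenvalue and $\phi>0$ an eigenfunction. Take $x_0\in\Gamma$ and $\omega(x)=1-|x|^2$. The quotient $\phi/\omega$ lies between two positive constants.
- **$k=2$ (case II).** Let $\sqrt\mu$ be the first positive zero of the Bessel function of order $1+n/2$, so that $\mu$ is the third distinct eigenvalue of the ball. The space $N$ consists of the functions $g(|x|)H(x)$, where $H$ is a homogeneous harmonic polynomial of degree two. The radial factor $g$ is fixed, and $g(|x|)/(1-|x|^2)$ lies between two positive constants. Take any $\phi\in N\setminus\{0\}$, $x_0=0$ and $\omega(x)=|x|^2(1-|x|^2)$.

In both configurations, $|\phi|\le C\omega$ and $\omega\le C|x-x_0|^k$. For $2<s<3$ define

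$$\bar\varphi=\omega\,|x-x_0|^{s-k},\qquad y_d=\phi+\Delta\bar\varphi+\mu\bar\varphi. \tag{6.3}$$

Since $|D^2\bar\varphi|\le C|x-x_0|^{s-2}$, we have $\bar\varphi\in Y$ and $y_d\in L^\infty(\Omega)$. As $\bar\varphi\ge0$, the pair $(\bar y,\bar u)=(\phi,0)$ satisfies (3.1) and solves $(P)$.

**Theorem 6.2** *For the data (6.1), (6.3), let $\bar u_h$ be the optimal control of $(Q_h)$ if $k=1$, and of either $(P_h)$ or $(Q_h)$ if $k=2$. Then, for all small $h$,*

$$\|\bar u-\bar u_h\|_\infty\ge c\,h^{2s/(s+n+k)}.$$

*Since this exponent tends to $4/(n+2+k)$ as $s\downarrow2$, the exponents of Theorem 5.1 in cases II and III cannot be increased.*

*Proof.* Put $t=\|\bar u_h\|_\infty+h$ and $\chi=-\psi_h\in N$. By Theorem 5.1, $t\to0$. The upper bound is therefore inactive, and $\bar u_h=(-\Pi_h\bar\varphi_h)^+$. From (5.2),

$$\chi\le\bar\varphi+Ct,\qquad\bar u_h\le(\chi-\bar\varphi+Ch)^+. \tag{6.4}$$

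Let $m=\sup\chi^+/\omega$, taken over $\Omega\setminus\{x_0\}$. If $m>0$ and $0<\varrho\le1/2$, there is $x\in\Omega$ with $|x-x_0|=\varrho$ and $\chi(x)\ge cm\varrho^k$. For $k=1$, take $x=(1-\varrho)x_0$. For $k=2$, take the direction in which the polynomial $H$ belonging to $\chi$ is largest. With $\varrho=t^{1/s}$, the first inequality of (6.4) gives

$$m\le Ct^{1-k/s}. \tag{6.5}$$

In particular, $\chi^+\to0$ uniformly.

We next bound $(\bar u_h,\phi)$ from below. By (5.2),

$$(\bar\varphi_h,\phi)=(\bar\varphi,\phi)-(\chi,\phi)+O(h).$$

For $k=1$, we have $(\bar\varphi,\phi)\ge0$ and $(\chi,\phi)\le(\chi^+,\phi)\to0$. For $k=2$, we have $(\bar\varphi,\phi)=0$ because $\bar\varphi$ is radial, and $\|\chi\|_1=2\|\chi^+\|_1\to0$ because $\chi$ has mean zero. Thus $(\bar\varphi_h,\phi)\ge-o(1)$ in both configurations.

Since $\bar r_h=0$ or $\bar r_h=-h^2\bar\varphi_h$, we get $(\bar r_h,\phi)\le o(h^2)$. Moreover, $\|\bar w_h-\mu\phi\|_2\le Ch$ by (4.8). Lemma 6.1 gives

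$$(\bar u_h,\phi)\ge\mu(\phi,e_h)-o(h^2)\ge ch^2. \tag{6.6}$$

For an upper bound, let $W=\{x\in\Omega\mid|x-x_0|\le C_1t^{1/s}\}$. By (6.5), we can fix $C_1$ so large that $\chi\le m\omega\le\bar\varphi/2$ outside $W$. On $W$ we use $\bar u_h\le t$ and $|\phi|\le C|x-x_0|^k$ to obtain

$$\int_W\bar u_h|\phi|\,dx\le Ct^{1+(n+k)/s}.$$

Outside $W$, (6.4) shows that $\bar u_h\le Ch$ and that $\bar u_h=0$ unless $\bar\varphi\le Ch$. Where $\bar\varphi\le Ch$, we have $|\phi|\le C\omega\le Ch|x-x_0|^{k-s}$. Therefore

$$\int_{\Omega\setminus W}\bar u_h|\phi|\,dx\le Ch^2\int_{\{\bar\varphi\le Ch\}}|x-x_0|^{k-s}\,dx=o(h^2),$$

because $s-k<n$ and $\bar\varphi>0$ almost everywhere.

Comparison with (6.6) yields $t\ge ch^{2s/(s+n+k)}$. This exponent is less than one, so the term $h$ in $t=\|\bar u_h\|_\infty+h$ can be absorbed. ∎

## References

Arada, N., Casas, E. and Tröltzsch, F. (2002) Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.*, **23**, 201–229.

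Bonnans, J.F. and Casas, E. (1989) Optimal control of semilinear multistate systems with state constraints. *SIAM J. Control Optim.*, **27**, 446–455.

Bonnans, J.F. and Shapiro, A. (2000) *Perturbation Analysis of Optimization Problems.* Springer, New York.

Casas, E., Mateos, M. and Rösch, A. (2021) Numerical approximation of control problems of non-monotone and non-coercive semilinear elliptic equations. *Numer. Math.*, **149**, 305–340.

Casas, E. and Tröltzsch, F. (2002) Error estimates for the finite-element approximation of a semilinear elliptic control problem. *Control and Cybernetics*, **31**, 695–712.

Casas, E. and Tröltzsch, F. (2012) A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. *Comput. Optim. Appl.*, **53**, 173–206.

Gilbarg, D. and Trudinger, N.S. (2001) *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin.

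Gunzburger, M.D. and Hou, L.S. (1996) Finite-dimensional approximation of a class of constrained nonlinear optimal control problems. *SIAM J. Control Optim.*, **34**, 1001–1043.

Hinze, M. (2005) A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, **30**, 45–61.

Hörmander, L. (1985) *The Analysis of Linear Partial Differential Operators III.* Springer, Berlin.

Krumbiegel, K. and Pfefferer, J. (2015) Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations. *Comput. Optim. Appl.*, **61**, 373–408.

Lions, J.-L. (1985) *Control of Distributed Singular Systems.* Gauthier-Villars, Paris.

Meyer, C. and Rösch, A. (2004) Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, **43**, 970–985.

Natterer, F. (1975) Über die punktweise Konvergenz finiter Elemente. *Numer. Math.*, **25**, 67–77.

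Robinson, S.M. (1976) Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, **13**, 497–513.

Vexler, B. (2026) Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. Preprint, arXiv:2611.36641.
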